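\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\tour}{\operatorname{tour}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf Likelihood inference in generalized linear latent variable models from integrals of logarithmic dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a latent variable model for discrete data is an integral with one dimension for each of the $q$ latent variables. The Dimension Reduction Method (DRM) replaces it by a linear combination of integrals of dimension at most $s$, taken over sections through the posterior mode. We determine how large $s$ must be when $q$ is large and each latent variable is measured by a bounded number of items. DRM itself can require $s$ proportional to $q$. We show that a linear combination of the logarithms of the same integrals recovers the log-likelihood with error $O(q\rho^{s})$, $\rho<1$, for every response pattern. The result covers longitudinal and spatial models with loadings of any fixed size and with polynomially decaying dependence. For given $s$, only $O(q)$ of the integrals are needed. Thus dimension of order $\log(q/\varepsilon)$ suffices for error $\varepsilon$, and we prove that this order is necessary. The resulting estimators inherit the first order properties of exact maximum likelihood.
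\end{abstract}

\section{Introduction}

Attitudes, abilities and states of health are usually studied through items that measure them indirectly. Generalized Linear Latent Variable Models (GLLVMs) (Moustaki and Knott, 2000) link the $p$ responses $\by$ of an individual to a vector $\bb$ of $q$ latent variables or random effects. The items are independent given $\bb$, and a response pattern has probability
\begin{equation}\label{marg}
f(\by)=\int_{\mathbb{R}^{q}}g(\by\mid\bb)h(\bb)\,d\bb,\qquad
g(\by\mid\bb)=\exp\Big\{-\sum_{j=1}^{p}\chi_{j}(\alpha_{0j}+\boldsymbol\alpha_{j}^{T}\bb)\Big\}.
\end{equation}
Here $h$ is the $N(\mathbf{0},\bPsi)$ density, $\alpha_{0j}$ is an intercept, and $\boldsymbol\alpha_{j}=(\alpha_{j1},\ldots,\alpha_{jq})^{T}$ contains the loadings of item $j$. For a binary item with the logit link, $\chi_{j}(\eta)=\log(1+e^{\eta})-y_{j}\eta$.

The integral (\ref{marg}) generally has no closed form. Adaptive Gauss-Hermite (AGH) quadrature with $n_{q}$ points per dimension (Rabe-Hesketh et al., 2005) uses $n_{q}^{q}$ nodes and is limited to small $q$. The Laplace approximation (Huber et al., 2004) uses a single node. The error rates of both methods come from the concentration of the posterior distribution of $\bb$ as items accumulate (Jin and Andersson, 2020; Bilodeau et al., 2024). For growing $q$, Shun and McCullagh (1995) observed that corrections to the Laplace approximation should be made on the logarithmic scale. Katsevich and Katsevich (2026) proved such an expansion to every order. Their theorem requires the information in the data to be large compared with $q$.

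Longitudinal and spatial studies often fall outside this regime. Each new occasion or site brings a new latent variable and only a few items. The ratio $p/q$ stays bounded, the posterior does not concentrate, and the Laplace log-likelihood can have an error of order $q$. Sequential integration (Ogden, 2015) is effective here if the dependence graph has small treewidth, and Monte Carlo methods give random approximations in polynomial time (Lov\'asz and Vempala, 2006). The deterministic methods of Gamarnik and Smedira (2024) and Barvinok (2024, 2026) do not need concentration. They do need weak interactions, which in a GLLVM means small loadings.

Bianconcini, Cagnone and Rizopoulos (2015) proposed another route, the Dimension Reduction Method (DRM). It rests on the Cut-HDMR decomposition of a function (Rabitz and Ali\c{s}, 1999; Xu and Rahman, 2004). After standardizing the integrand at its mode, one integrates over at most $s$ coordinates at a time, holds the others at zero, and combines the results linearly. Their analysis lets the number of items grow and states a rate that does not involve $s$, and they choose $s$ by a rule of thumb. This leaves open the question behind the method: do low-dimensional sections through the mode determine a high-dimensional likelihood, and how large must their dimension be?

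In this paper we answer that question when the information per latent variable is bounded. With $s=o(q)$, DRM can be inconsistent even for independent factors. The sections that it computes nevertheless contain what is needed. We introduce the Logarithmic Dimension Reduction Method (LDRM), which combines their logarithms with explicit weights, and prove that its error per latent variable decreases geometrically in $s$, uniformly in $q$ and $\by$. Neither concentration nor weak dependence is assumed. The geometric form of the rate is the same in every spatial dimension, and it persists when dependence decays only polynomially. We also prove that no function of the sections converges faster than geometrically.

Several ingredients come from other fields. Inclusion-exclusion over the free energies of small subsystems, followed by resummation, is used numerically in physics as the linked-cluster expansion (Rigol et al., 2006). Our weights come from the conformal map used in the interpolation method of Barvinok (2016). The main step is a bound on all the interactions of the logarithms of the sections, in the spirit of the complete analyticity of Dobrushin and Shlosman (1987). Its proof uses the dynamical representation of correlations for convex potentials (Helffer and Sj\"ostrand, 1994; Naddaf and Spencer, 1997), the heat equation as in Brydges and Kennedy (1987), and cluster counting as in Koteck\'y and Preiss (1986). It also adapts an argument from the theory of localized matrices (Jaffard, 1990; Sun, 2007; Krishtal et al., 2015).

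Section 2 defines LDRM and states its accuracy and cost. Section 3 gives the properties of the estimators and compares them with those of DRM. Lower bounds are presented in Section 4, and spatial and longitudinal models are treated in Section 5. Section 6 discusses the results and their limitations. The proofs are in the appendices.

\section{Inference based on the Logarithmic Dimension Reduction Method (LDRM)}

For a sample of $n$ individuals, the log-likelihood of the parameter vector $\bth$ is $\ell(\bth)=\sum_{l=1}^{n}\log f(\by_{l};\bth)$. We approximate each term separately and drop $l$ and $\bth$ from the notation.

Let $L(\bb)=\log g(\by\mid\bb)+\log h(\bb)$, and let $\widehat{\bb}$ be its mode. As in DRM, let $\bC$ be the lower triangular Cholesky factor of $[-L''(\widehat{\bb})]^{-1}$, for any ordering of the latent variables. We also allow $\bC=\mathbf{I}$, which gives sections in the original coordinates. Define
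\[
\nu(\bz)=L(\widehat{\bb}+\bC\bz)-L(\widehat{\bb})+\tfrac12\bz^{T}\bz,\qquad
f_{0}(\by)=(2\pi)^{q/2}\det(\bC)\,e^{L(\widehat{\bb})}.
\]
For $S\subseteq[q]=\{1,\ldots,q\}$, let $\mathbf{Z}_{S}$ have independent standard normal coordinates in $S$ and zeros elsewhere. The \emph{section} on $S$ and its logarithm are
\begin{equation}\label{sec}
I_{S}=E\big[\exp\nu(\mathbf{Z}_{S})\big],\qquad F(S)=\log I_{S}.
\end{equation}
Thus $I_{S}$ is an integral of dimension $|S|$, $I_{\emptyset}=1$, and $f(\by)=f_{0}(\by)I_{[q]}$. With the Cholesky factor, $f_{0}$ is the Laplace approximation, and DRM of order $s<q$ is
\begin{equation}\label{drm}
f_{\mathrm{DRM}}(\by)=f_{0}(\by)\sum_{i=0}^{s}(-1)^{s-i}\binom{q-i-1}{s-i}\sum_{|S|=i}I_{S},
\end{equation}
where each $I_{S}$ is evaluated by a product Gauss-Hermite (GH) rule.

\subsection{LDRM for multidimensional integration}

For disjoint sets $S$ and $T$, define the interaction
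\[
\Delta_{T}F(S)=\sum_{R\subseteq T}(-1)^{|T|-|R|}F(S\cup R).
\]
By inclusion-exclusion, $F([q])=\sum_{T}\Delta_{T}F(\emptyset)$. We keep the terms with $|T|\le s$ and damp them according to their size. Fix $0<\beta<1$, and let $N_{1},N_{2},\ldots$ be independent variables with the logarithmic distribution
\[
\Pr(N_{1}=m)=\frac{\beta^{m}}{-m\log(1-\beta)},\qquad m\ge1 .
\]
Put $\lambda_{s,k}=\Pr(N_{1}+\cdots+N_{k}\le s)$. The LDRM approximation of order $s$ is
\begin{equation}\label{ldrm}
\log\tilde f(\by)=\log f_{0}(\by)+\sum_{k=1}^{s}\lambda_{s,k}\sum_{|T|=k}\Delta_{T}F(\emptyset).
\end{equation}
Equivalently,
\[
\log\tilde f(\by)=\log f_{0}(\by)+\sum_{i=1}^{\min(s,q)}w_{i}\sum_{|S|=i}\log I_{S},\qquad
w_{i}=\sum_{k=i}^{s}(-1)^{k-i}\binom{q-i}{k-i}\lambda_{s,k}.
\]
If every $\lambda_{s,k}$ were one, the $w_{i}$ would be the coefficients in (\ref{drm}). LDRM therefore uses the same integrals as DRM, with a logarithm and a change of weights. It is always positive, it reduces to $f_{0}$ when $s=0$, and it needs no derivatives beyond those of the Laplace approximation.

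We impose one condition on the items.
\begin{itemize}
\item[(C1)] Each $\chi_{j}$ is convex, and $|\chi_{j}^{(k+2)}(\eta)|\le k!$ for all $k\ge0$ and $\eta\in\mathbb{R}$.
\end{itemize}
For a binary logit item, $\chi_{j}''(\eta)=1/[4\cosh^{2}(\eta/2)]$ has modulus at most $1/2$ when $|\mathrm{Im}\,\eta|\le\pi/2$, so (C1) follows from Cauchy's inequality. It also holds for proportional odds items, where $\chi_{j}$ is a sum of at most two such terms, and for normal items scaled to unit residual variance.

The second condition concerns dependence. Write $\boldsymbol\Omega=\bPsi^{-1}$, and fix $M\ge1$, $D\ge1$ and $0<\delta\le1$.
\begin{itemize}
\item[(C2)] There is a metric $d$ on $[q]$, and each item $j$ has a location $\iota(j)\in[q]$. With $\omega_{ik}=(1+d_{ik})^{\delta}$, the following hold for all $i$ and $j$.
\begin{itemize}
\item[(a)] $\#\{k:1+d_{ik}\le R\}\le MR^{D}$ for all $R\ge1$.
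\item[(b)] The eigenvalues of $\bPsi$ are at most $M$, and $\sum_{k}|\Omega_{ik}|\omega_{ik}\le M$.
\item[(c)] $\sum_{k}|\alpha_{jk}|\omega_{\iota(j)k}\le M$ and $\sum_{j'}|\alpha_{j'i}|\omega_{\iota(j')i}\le M$.
\end{itemize}
\end{itemize}
Typically $d$ is distance in time or space. The constant $M$ can be as large, and $\delta$ as small, as we please. For models with simple structure there is an alternative that involves no geometry.
\begin{itemize}
\item[(C2$'$)] Each item loads on one latent variable, $\bC=\mathbf{I}$, and for all $i$
\[
\sum_{j}|\alpha_{ji}|\le M,\qquad M^{-1}+\sum_{k\ne i}|\Omega_{ik}|\le\Omega_{ii}\le M .
\]
\end{itemize}

\begin{theorem}\label{main}
Assume (C1) and either (C2) or (C2$'$). There is a constant $K\ge2$, depending only on $(M,D,\delta)$, with the following property. If $1-e^{-4K}\le\beta<1$ and $\rho=2\beta/(1+\beta)$, then
\[
\big|\log\tilde f(\by)-\log f(\by)\big|\le\frac{4K}{1-\rho}\;q\,\rho^{\,s+1}
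\]
for all $p$, $q$ and $s$, all intercepts, and all response patterns.
\end{theorem}

The proof is in Appendix A, and its idea is as follows. Free each coordinate independently with probability $t$, and let $P(t)$ be the expected logarithm of the resulting section. We want $P(1)$, while the sections of dimension at most $s$ give the first $s$ derivatives of $P$ at zero. We show that $P/q$ is bounded on a complex neighbourhood of $[0,1]$ that does not shrink with $q$. The factors $\lambda_{s,k}$ then carry out the analytic continuation from $0$ to $1$.

Knowledge of $K$ can be avoided at a small price. With $1-\beta=1/\log(s+2)$, Theorem \ref{main} bounds the error by $8Kq\log(s+2)\exp\{-s/[2\log(s+2)]\}$ for all sufficiently large $s$.

Formula (\ref{ldrm}) involves of the order of $q^{s}$ exact integrals. Under (C2), most of them can be omitted and the rest can be computed by quadrature. For a nonempty set $T$, let
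\[
\tour(T)=\min\ (1+d_{i_{1}i_{2}})(1+d_{i_{2}i_{3}})\cdots(1+d_{i_{k}i_{1}}),
\]
where the minimum is over the orderings $i_{1},\ldots,i_{k}$ of $T$.

\begin{theorem}\label{cost}
Assume (C1) and (C2). There is a constant $A$, depending only on $(M,D,\delta)$, with the following property. In (\ref{ldrm}), retain only the sets $T$ with $\tour(T)\le(2K)^{2s/\delta}$, and evaluate each section by the product GH rule with $n_{q}\ge As^{2}$ points per dimension. Then at most $qA^{s}$ sections are used, and $\log\tilde f(\by)$ changes by at most $5q2^{-s}$.
\end{theorem}

The proof is in Appendix B. Since $\rho\ge1/2$, this version also has error $O(q\rho^{s})$. Its nodes are a subset of the DRM nodes for the same $s$ and $n_{q}$, and their number is linear in $q$.

\section{Statistical properties of the LDRM-based estimators}

Suppose that the conditions of Theorem \ref{main} hold with the same constants throughout the parameter space $\Theta$, and fix an admissible $\beta$. Let $\tilde\ell$ be the log-likelihood based on (\ref{ldrm}) or, under (C2), on the version in Theorem \ref{cost}. Let $\widetilde{\bth}$ maximize $\tilde\ell$ and let $\widehat{\bth}$ maximize $\ell$. For a constant $A_{0}$ and every data set,
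\begin{equation}\label{unif}
\sup_{\bth\in\Theta}|\tilde\ell(\bth)-\ell(\bth)|\le A_{0}nq\rho^{s},
\qquad\text{and hence}\qquad
\ell(\widehat{\bth})-\ell(\widetilde{\bth})\le2A_{0}nq\rho^{s}.
\end{equation}
In particular, likelihood ratio statistics are reproduced within $4A_{0}nq\rho^{s}$, with no further assumptions. The next two propositions assume regularity of the exact likelihood only. Each follows by evaluating its hypothesis at $\bth=\widetilde{\bth}$ and applying (\ref{unif}). Limits are taken as $nq\to\infty$, $\bth_{0}$ is the true value, and $c>0$ is a constant.

\begin{prop}[\textbf{Consistency}]\label{cons}
Suppose that $\widehat{\bth}-\bth_{0}=O_{p}[(nq)^{-1/2}]$ and that, with probability tending to one, $\ell(\widehat{\bth})-\ell(\bth)\ge c\,nq\|\bth-\widehat{\bth}\|^{2}$ on $\Theta$. Then
\[
\widetilde{\bth}-\bth_{0}=O_{p}\big[\max\big((nq)^{-1/2},\ \rho^{s/2}\big)\big].
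\]
\end{prop}

\begin{prop}[\textbf{Asymptotic normality}]\label{norm}
Let $\mathcal{I}$ be a positive definite matrix depending on $n$ and $q$, such as the Fisher information. Suppose that, with probability tending to one, $\ell(\widehat{\bth})-\ell(\bth)\ge c\min\{1,\|\mathcal{I}^{1/2}(\bth-\widehat{\bth})\|^{2}\}$ on $\Theta$. If $s\ge2\log(nq)/\log(1/\rho)$, then $\mathcal{I}^{1/2}(\widetilde{\bth}-\widehat{\bth})\to\mathbf{0}$ in probability. Hence $\mathcal{I}^{1/2}(\widetilde{\bth}-\bth_{0})$ is asymptotically standard normal whenever $\mathcal{I}^{1/2}(\widehat{\bth}-\bth_{0})$ is.
\end{prop}

Consistency thus needs only $s\to\infty$, however slowly, and efficiency needs $s$ of order $\log(nq)$. The number of items per latent variable may stay fixed. DRM behaves very differently, as we prove in Appendix C.

\begin{prop}[\textbf{Inconsistency of DRM}]\label{incons}
Consider $q$ independent standard normal factors, each measured by two binary logit items. The items have a known loading $\alpha$ and an unknown common intercept $\theta\in[-1,1]$, with $\theta_{0}=1/2$. Fix a sufficiently small $\alpha>0$, and let $q\to\infty$ with $s=o(q)$, any $n\ge1$ and any $n_{q}\ge3$. Then, for some $c>0$ and all large $q$, $\log f(\by)-\log f_{\mathrm{DRM}}(\by)\ge cq$ for every $\by$. Moreover, the DRM-based estimator of $\theta$ is inconsistent.
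\end{prop}

\section{Lower bounds}

We first ask whether another way of combining the sections could converge faster than geometrically. The answer is negative, even for nonlinear combinations and for short range dependence in time.

\begin{prop}[\textbf{Optimality}]\label{lower}
There are absolute constants $M$ and $\rho_{0}>0$ with the following property. For $s\ge1$ and $q\ge s+4$, there are two binary logit models satisfying (C2) with $d_{ik}=|i-k|$ and $D=\delta=1$, and a response pattern, such that the two models have the same sections $I_{S}$ for all $|S|\le s$, while their values of $F([q])$ differ by at least $q\rho_{0}^{s}$.
\end{prop}

A function of the sections of dimension at most $s$ returns the same value for both models. It therefore misses the correction $\log(f/f_{0})$ by at least $q\rho_{0}^{s}/2$ in one of them. Together with Theorem \ref{main}, this shows that the dimension needed for error $\varepsilon\le1$ over this class is of exact order $\min\{q,\log(q/\varepsilon)\}$ as $q$ grows.

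We next ask whether the absolute sums in (C2) could be replaced by bounds on eigenvalues. They cannot.

\begin{prop}[\textbf{Eigenvalue bounds do not suffice}]\label{spectral}
There is $c>0$ such that, for all large $q$, the following holds. Any formula $\sum_{|S|\le q/4}w_{S}F(S)$ with fixed weights satisfying $\sum_{S}|w_{S}|\le e^{c\sqrt q}$ misses $F([q])$ by at least $c\sqrt q$ for some response pattern in a binary logit model in which $\bPsi$ has eigenvalues in $[3,4]$ and $\sum_{j}\boldsymbol\alpha_{j}\boldsymbol\alpha_{j}^{T}$ has eigenvalues at most $5$.
\end{prop}

Both propositions are proved in Appendix D. In the models constructed there the Cholesky factor is the identity, so the two choices of $\bC$ coincide.

\section{Application to spatial and longitudinal models}

\subsection{Spatial and network factor models}

Let the latent variables be indexed by points of $\mathbb{R}^{D}$ at mutual distance at least one. Let each be measured by a bounded number of its own binary or ordinal logit items, with bounded loadings. Suppose that the eigenvalues of $\bPsi$ lie in a fixed compact subset of $(0,\infty)$ and that $|\Psi_{ik}|=O[(1+d_{ik})^{-D-2\delta}]$. Lemma \ref{prop} in Appendix A, applied to the single matrix $\bPsi$, gives the bound on $\boldsymbol\Omega$ in (C2)(b). Theorems \ref{main} and \ref{cost} therefore apply.

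In such a model the number of variables whose correlation with a given one exceeds $\varepsilon$ can be a power of $1/\varepsilon$. An approximation that integrates over these neighbourhoods would need integrals of that dimension. LDRM attains error $\varepsilon$ per latent variable with dimension $O[\log(1/\varepsilon)]$.

Condition (C2$'$) covers conditional autoregressions on arbitrary networks, sparse or dense. Take $\boldsymbol\Omega=\diag(\mathbf{W}\mathbf{1})-\gamma\mathbf{W}$, where $|\gamma|<1$ is fixed and $\mathbf{W}$ is symmetric and nonnegative, with zero diagonal and with row sums bounded above and away from zero.

\subsection{Longitudinal models with item-specific effects}

For the Health and Retirement Study, Bianconcini et al.\ (2015) used the linear predictor $\alpha_{0jt}+\alpha_{j}z_{t}+u_{j}$ for item $j$ at occasion $t$. The factor follows the autoregression $z_{t}=\phi z_{t-1}+e_{t}$, with standard normal innovations and $\mathrm{Var}(z_{1})=\sigma_{1}^{2}$, and the $u_{j}$ are item-specific random effects. Consider $q$ occasions and a fixed number $m$ of items, with $(\alpha_{1},\ldots,\alpha_{m},\phi,\sigma_{1})$ in a compact set on which $|\phi|<1$ and $\sigma_{1}>0$.

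The $u_{j}$ affect every occasion, so we condition on them. They then act as intercepts. The precision matrix of $(z_{1},\ldots,z_{q})$ is tridiagonal with bounded entries, and the eigenvalues of its inverse are at most $\max(1,\sigma_{1}^{2})/(1-|\phi|)^{2}$. Hence (C2) holds with $D=\delta=1$. Because our bounds are uniform in the intercepts, they survive integration over $\mathbf{u}$:
\[
\Big|\log\int_{\mathbb{R}^{m}}\tilde f(\by\mid\mathbf{u})h(\mathbf{u})\,d\mathbf{u}-\log f(\by)\Big|\le A_{0}q\rho^{s}.
\]
The integral of dimension $m+q$ is reduced to one outer integral of dimension $m$ and inner integrals of dimension at most $s$. A fixed number of general factors can be handled in the same way.

\section{Conclusions}

Dimension reduction rests on the hope that a likelihood can be recovered from a few coordinates at a time. We have shown that this is true for a wide class of GLLVMs whose posterior does not concentrate, provided that the sections are combined on the logarithmic scale with suitable weights. The dimension required is logarithmic in $q/\varepsilon$, and this order is sharp.

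As for computational load, AGH evaluates the integrand $n_{q}^{q}$ times and DRM about $\binom{q}{s}n_{q}^{s}$ times. By Theorem \ref{cost}, LDRM needs $q\,e^{O(s\log s)}$ evaluations for error $O(q\rho^{s})$. This is linear in $q$ for a fixed error per latent variable, and it is $(q/\varepsilon)^{O(\log\log(q/\varepsilon))}$ for total error $\varepsilon$.

These results concern orders of magnitude. The constant $K$ given by the proof is large, so the guaranteed $\rho$ is very close to one, and we make no claim about performance at the values $s\le4$ used in practice. That would require a numerical study. The constants also deteriorate as the number of items per latent variable grows, and (C1) excludes Poisson items, whose curvature is unbounded. A single bound covering both bounded and growing information remains to be found.

\appendix

\section{Proof of Theorem \ref{main}}

Bold type is dropped in the appendices. Absolute values and inequalities between vectors or matrices are entrywise, and $\preceq$ is the order of quadratic forms. Constants depend only on $(M,D,\delta)$ unless stated otherwise. For a $q\times q$ matrix $X$, let $\|X\|_{\omega}$ be the largest row or column sum of $(|X_{ik}|\omega_{ik})$, and let $\|X\|_{1}$ be the same quantity without weights. Since $\omega_{ik}\le\omega_{il}\omega_{lk}$, both norms are submultiplicative.

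Put $\omega(T)=\tour(T)^{\delta/2}$, so that $\omega(\{i,k\})=\omega_{ik}$. Skipping a point does not lengthen a tour, and two tours can be joined at a common point. Hence
\begin{equation}\label{sub}
\omega(T)\le\omega(T')\ \text{ if }T\subseteq T',\qquad
\omega(T\cup T')\le\omega(T)\omega(T')\ \text{ if }T\cap T'\ne\emptyset .
\end{equation}
Under (C2$'$), all the weights $\omega$ are set equal to one.

\subsection{Properties of the standardized integrand}

The first lemma turns a bound on eigenvalues into a bound on absolute row sums. It is the reason why weak dependence is not needed.

\begin{lemma}\label{prop}
Assume (C2)(a). Let $\mathcal{H}$ be a set of symmetric matrices satisfying $H\succeq\kappa I$ and $|H|\le J$, where $\kappa>0$ and $\|J\|_{\omega}\le M'$. Let $\bar U(\tau)$ be the entrywise supremum of $|U(\tau)|$ over the solutions of $U'=-H(\tau)U$, $U(0)=I$, with $H(\cdot)$ a continuous path in $\mathcal{H}$. Put $G=\int_{0}^{\infty}\bar U(\tau)d\tau$. Then $\|G\|_{\omega}$ is bounded in terms of $(M,D,\delta,\kappa,M')$, and $|H^{-1}|\le G$ for all $H\in\mathcal{H}$.
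\end{lemma}

\begin{proof}
The spectral norm of $U(\tau)$ is at most $e^{-\kappa\tau}$, so every entry of $\bar U(\tau)$ is at most $e^{-\kappa\tau}$. The Picard series gives $\bar U(\tau)\le e^{\tau J}$, and splitting the time interval gives $\bar U(\tau+\sigma)\le\bar U(\tau)\bar U(\sigma)$.

Let $u(\tau)=\max\{1,e^{\kappa\tau}\|\bar U(\tau)\|_{\omega}\}$. Separating the entries with $1+d_{ik}\le R$ from the others, and taking $R=u(\tau)^{1/(D+\delta)}$, we get
\[
e^{\kappa\tau}\|\bar U(\tau)\|_{1}\le MR^{D}+R^{-\delta}u(\tau)=(M+1)u(\tau)^{\vartheta},\qquad\vartheta=\frac{D}{D+\delta}<1 .
\]
Since $\delta\le1$, we have $\omega_{ik}\le\omega_{il}+\omega_{lk}$, and so $\|X^{2}\|_{\omega}\le2\|X\|_{\omega}\|X\|_{1}$. Therefore
\[
u(2\tau)\le2(M+1)u(\tau)^{1+\vartheta}.
\]
Starting from $u(1)\le e^{\kappa+M'}$, this gives $\log u(2^{j})=O[(1+\vartheta)^{j}]=o(2^{j})$. There is thus a time $\tau_{0}$, depending only on the stated constants, with $\|\bar U(\tau_{0})\|_{\omega}\le e^{-\kappa\tau_{0}/2}$. Submultiplicativity, together with the bound $e^{\tau M'}$ on $[0,\tau_{0}]$, shows that $\|\bar U(\tau)\|_{\omega}$ decays exponentially. This bounds $\|G\|_{\omega}$. Finally, constant paths give $|H^{-1}|=|\int_{0}^{\infty}e^{-\tau H}d\tau|\le G$.
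\end{proof}

\begin{lemma}\label{props}
Under the conditions of Theorem \ref{main}, there are constants $0<\kappa<1$ and $B\ge1$, and a nonnegative matrix $G$ with $\sum_{k}G_{ik}\omega_{ik}\le B$ for all $i$, such that the following hold.
\begin{itemize}
\item[(P1)] $\nu(0)=0$, $\nabla\nu(0)=0$ and $\nabla^{2}\nu\preceq(1-\kappa)I$.
\item[(P2)] For all $i$ and $m\ge1$,
\[
\sum_{k_{1},\ldots,k_{m}}\omega(\{i,k_{1},\ldots,k_{m}\})\sup_{z}|\partial_{i}\partial_{k_{1}}\cdots\partial_{k_{m}}\nu(z)|\le m!\,B^{m}.
\]
\item[(P3)] For each $v\in(0,1]^{q}$, with $V=\diag(v)$, there are nonnegative matrices $\Gamma_{v}(\tau)$ with $\int_{0}^{\infty}\Gamma_{v}(\tau)d\tau\le G$ and the following property. If $N(\cdot)$ is a continuous path in the closed convex hull of the Hessians of $\nu$, and $g(\cdot)$ is continuous, then the solution of
\begin{equation}\label{ode}
u'=-u+V(Nu+g),\qquad u(0)=0,
\end{equation}
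satisfies $|u(\tau)|\le\int_{0}^{\tau}\Gamma_{v}(\tau-\sigma)|g(\sigma)|d\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume first (C2). At every point, $-L''=\Omega+\sum_{j}\chi_{j}''\alpha_{j}\alpha_{j}^{T}\succeq M^{-1}I$. Also $|L''|\le J=|\Omega|+\sum_{j}|\alpha_{j}||\alpha_{j}|^{T}$, and $\|J\|_{\omega}\le2M^{2}$.

We claim that $\|C\|_{\omega}$ is bounded. This is clear for $C=I$. For the Cholesky factor, put $H=-L''(\widehat b)$ and let $H_{k}$ be its principal submatrix on $\{k,\ldots,q\}$. The covariance of an $N(0,H^{-1})$ vector, given its first $k-1$ coordinates, is $H_{k}^{-1}$. Hence, for $i\ge k$,
\[
C_{ik}=\frac{(H_{k}^{-1})_{ik}}{(H_{k}^{-1})_{kk}^{1/2}},\qquad (H_{k}^{-1})_{kk}\ge\frac{1}{2M^{2}}.
\]
Lemma \ref{prop}, applied to the set of matrices $I_{k-1}\oplus H_{k}$ with majorant $I+J$, bounds all the $|H_{k}^{-1}|$ by a single matrix of bounded $\omega$-norm. The claim follows.

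The identities in (P1) hold because $\widehat b$ is the mode. For either choice of $C$,
\[
I-\nabla^{2}\nu=-C^{T}L''C\succeq M^{-1}C^{T}C\succeq(2M^{3})^{-1}I,
\]
which completes (P1) with $\kappa=(2M^{3})^{-1}$.

Put $a_{j}=C^{T}\alpha_{j}$ and $\widehat\eta_{j}=\alpha_{0j}+\alpha_{j}^{T}\widehat b$. Up to an affine function,
\[
\nu(z)=\tfrac12z^{T}(I-C^{T}\Omega C)z-\sum_{j}\chi_{j}(\widehat\eta_{j}+a_{j}^{T}z).
\]
The $a_{j}$ satisfy (C2)(c) with $M_{1}=M\|C\|_{\omega}$ in place of $M$. By (\ref{sub}),
\[
\omega(\{i,k_{1},\ldots,k_{m}\})\le\omega_{\iota(j)i}\,\omega_{\iota(j)k_{1}}\cdots\omega_{\iota(j)k_{m}} .
\]
By (C1), the items therefore contribute at most $(m-1)!M_{1}^{m+1}$ to the sum in (P2). The quadratic term contributes only for $m=1$, and by at most $1+M\|C\|_{\omega}^{2}$. This proves (P2).

For (P3), write $u=V^{1/2}\tilde u$. Then $\tilde u'=-(I-V^{1/2}NV^{1/2})\tilde u+V^{1/2}g$. The matrices in parentheses are symmetric and at least $\kappa I$. By (P2), they have a majorant of bounded $\omega$-norm that does not depend on $v$ or $N$. Apply Lemma \ref{prop} to the set of all of them. Variation of constants gives (P3) with $\Gamma_{v}=\bar U$, after increasing $B$ if necessary.

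Now assume (C2$'$). Diagonal dominance gives $\Omega\succeq M^{-1}I$ and $\|\Omega\|_{1}\le2M$, so (P1) and (P2) follow as above. Let $\Omega_{0}$ have diagonal entries $\Omega_{ii}$ and off-diagonal entries $-|\Omega_{ik}|$. The matrix $I-\Omega-N$ is diagonal and nonnegative. Hence (\ref{ode}) implies $|u|'\le-V\Omega_{0}|u|+V|g|$ almost everywhere. Since $e^{-\tau V\Omega_{0}}\ge0$, (P3) holds with $\Gamma_{v}(\tau)=e^{-\tau V\Omega_{0}}V$ and $G=\Omega_{0}^{-1}$. The row sums of $G$ are at most $M$, because those of $\Omega_{0}$ are at least $M^{-1}$.
\end{proof}

\subsection{Derivatives with respect to the anchor}

For $v\in[0,1]^{q}$, $x\in\mathbb{R}^{q}$ and $Z\sim N(0,I)$, define
\[
\Phi(v,x)=\log E\big[\exp\nu(x+V^{1/2}Z)\big].
\]
Then $F(S)=\Phi(1_{S},0)$. By (P1), $\nu(z)\le(1-\kappa)z^{T}z/2$. Dominated convergence shows that $\Phi$ is continuous, and smooth where all $v_{i}>0$. For a multi-index $\gamma\ne0$ with support $[\gamma]$, put
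\[
\phi_{\gamma}=\sup_{v\in(0,1]^{q}}\frac{|\partial_{x}^{\gamma}\Phi(v,0)|}{\gamma!}.
\]

\begin{lemma}\label{anchor}
With $r=1/(16B^{5})$, we have $\sum_{\gamma:\,\gamma_{i}\ge1}\phi_{\gamma}\,\omega([\gamma])\,r^{|\gamma|}\le1$ for every $i$.
\end{lemma}

\begin{proof}
Fix $v\in(0,1]^{q}$. For a standard Brownian motion $\mathcal{B}$, let
\[
dW=[-W+V\nabla\nu(x+W)]\,d\tau+(2V)^{1/2}d\mathcal{B},\qquad W(0)=0,
\]
and put $X=x+W$. The drift is smooth and Lipschitz, so for each Brownian path the solution exists for all $\tau$ and is smooth in $x$. The process $V^{-1/2}W$ is the Langevin diffusion for the potential $z^{T}z/2-\nu(x+V^{1/2}z)$, whose Hessian is at least $\kappa I$. Two solutions driven by the same noise approach each other at rate $e^{-\kappa\tau}$. Comparing with a stationary solution, and using that $\partial_{i}\nu$ is Lipschitz, we obtain
\begin{equation}\label{limit}
\partial_{x_{i}}\Phi(v,x)=\lim_{\tau\to\infty}E\big[\partial_{i}\nu(X(\tau))\big].
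\end{equation}

\emph{First derivatives.} Take $x=0$, and let $O$ solve the same equation without the term in $\nu$. Its coordinates are centred normal with variance at most one. By (P1) and (P2), $E|\partial_{k}\nu(O)|\le B$ for all $k$. The difference $u=W-O$ solves (\ref{ode}) with $g=\nabla\nu(O)$ and $N=\int_{0}^{1}\nabla^{2}\nu(O+tu)dt$. By (P3), $E|W_{k}|\le1+B^{2}$. Using (P2) again in (\ref{limit}) gives
\begin{equation}\label{first}
|\partial_{x_{i}}\Phi(v,0)|\le B(1+B^{2})\le2B^{3}.
\end{equation}

\emph{Higher derivatives.} Define formal power series in $w=(w_{1},\ldots,w_{q})$ by
\[
Y_{i}=\sum_{\gamma\ne0}\frac{\sup|\partial_{x}^{\gamma}X_{i}(\tau)|}{\gamma!}\,w^{\gamma},
\]
where the supremum is over $v$, $x$, $\tau$ and the Brownian path, and put
\[
Q_{i,m}(Y)=\frac{1}{m!}\sum_{k_{1},\ldots,k_{m}}\sup_{z}|\partial_{i}\partial_{k_{1}}\cdots\partial_{k_{m}}\nu(z)|\;Y_{k_{1}}\cdots Y_{k_{m}}.
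\]
By the chain rule, the nonconstant Taylor coefficients of $x\mapsto\partial_{i}\nu(X(\tau))$, at any point, are bounded by the coefficients of $\sum_{m\ge1}Q_{i,m}(Y)$.

For $\gamma\ne0$, the vector $u=\partial_{x}^{\gamma}W$ solves (\ref{ode}) with $N=\nabla^{2}\nu(X)$. Its forcing $g$ consists of $N\partial_{x}^{\gamma}x$ and the chain rule terms with $m\ge2$. By (P3), coefficient by coefficient,
\begin{equation}\label{major}
Y_{i}\le w_{i}+\sum_{k}G_{ik}\Big[Q_{k,1}(w)+\sum_{m\ge2}Q_{k,m}(Y)\Big].
\end{equation}
The $Y_{k}$ have no constant term. Thus the coefficients of degree $j$ on the right involve only coefficients of $Y$ of degree less than $j$, and all coefficients are finite by induction.

For a series $y=\sum y_{\gamma}w^{\gamma}$ with nonnegative coefficients, put $\|y\|_{(i)}=\sum_{\gamma}y_{\gamma}r^{|\gamma|}\omega(\{i\}\cup[\gamma])$. For any such series $y_{1},\ldots,y_{m}$, (\ref{sub}) gives
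\[
\|y_{1}\cdots y_{m}\|_{(i)}\le\omega(\{i,k_{1},\ldots,k_{m}\})\,\|y_{1}\|_{(k_{1})}\cdots\|y_{m}\|_{(k_{m})}.
\]
In particular $\|y\|_{(i)}\le\omega_{ik}\|y\|_{(k)}$. Let $t_{j}$ be the maximum over $i$ of the $\|\cdot\|_{(i)}$ norm of $Y_{i}$ truncated at degree $j$. Then $t_{0}=0$, and (\ref{major}) and (P2) give
\[
t_{j}\le r+B\Big[Br+\sum_{m\ge2}(Bt_{j-1})^{m}\Big].
\]
If $t_{j-1}\le1/(4B^{3})$, the right side is at most $1/(8B^{3})+1/(12B^{3})<1/(4B^{3})$. Hence $\|Y_{i}\|_{(i)}\le1/(4B^{3})$ for all $i$, and
\begin{equation}\label{higher}
\Big\|\sum_{m\ge1}Q_{i,m}(Y)\Big\|_{(i)}\le\sum_{m\ge1}4^{-m}=\frac13 .
\end{equation}

Every $x$-derivative of positive order of $\partial_{i}\nu(X(\tau))$ is bounded uniformly in $x$, $\tau$ and the path. We may therefore differentiate under the expectation in (\ref{limit}) and, by the Arzel\`a-Ascoli theorem, under the limit. So, for $\gamma'\ne0$, $|\partial_{x}^{\gamma'}\partial_{x_{i}}\Phi|/\gamma'!$ is bounded by the coefficient of $w^{\gamma'}$ in the series in (\ref{higher}). If $\gamma$ is obtained by adding one to the $i$th entry of $\gamma'$, then $\gamma!\ge\gamma'!$ and $[\gamma]=\{i\}\cup[\gamma']$. By (\ref{first}) and (\ref{higher}), the sum in the lemma is at most $r(2B^{3}+1/3)\le1$.
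\end{proof}

\subsection{Interactions of the logarithms of the sections}

\begin{lemma}\label{key}
With $K=(e/r)^{2}$, for every $i$ and every $k\ge1$,
\[
\sum_{T\ni i,\ |T|=k}\omega(T)\max_{S\cap T=\emptyset}|\Delta_{T}F(S)|\le2K^{k}.
\]
\end{lemma}

\begin{proof}
Write $\partial_{v}^{T}=\prod_{l\in T}\partial_{v_{l}}$. A mixed difference is the integral of the corresponding mixed derivative over a cube. Replacing the variances equal to zero by $\epsilon$ and letting $\epsilon\to0$, we get
\begin{equation}\label{cube}
|\Delta_{T}F(S)|\le\sup_{v\in(0,1]^{q}}|\partial_{v}^{T}\Phi(v,0)|.
\end{equation}

The function $e^{\Phi}$ satisfies the heat equations $\partial_{v_{l}}e^{\Phi}=\frac12\partial_{x_{l}}^{2}e^{\Phi}$. Apply them for all $l\in T$ and expand both sides by the chain rule:
\[
\sum_{\sigma}\prod_{R\in\sigma}\partial_{v}^{R}\Phi=2^{-|T|}\sum_{\pi}\prod_{P\in\pi}\partial_{x}^{\gamma(P)}\Phi .
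\]
Here $\sigma$ runs over the partitions of $T$, $\pi$ runs over the partitions of $T\times\{1,2\}$, and $\gamma(P)_{l}$ is the number of copies of $l$ in the block $P$. Join two blocks of $\pi$ if they contain copies of the same index. The connected components define a partition of $T$, and the right side factorizes over them. By induction on $|T|$, the term $\partial_{v}^{T}\Phi$ equals the part of the right side that comes from connected $\pi$.

Let $\gamma^{1},\ldots,\gamma^{m}$ be nonzero multi-indices with sum $2\cdot1_{T}$. Exactly $2^{|T|}/(\gamma^{1}!\cdots\gamma^{m}!)$ ordered partitions have these multi-indices. Consequently
\begin{equation}\label{conn}
|\partial_{v}^{T}\Phi(v,0)|\le\sum_{m\ge1}\frac{1}{m!}\sum_{\substack{\gamma^{1}+\cdots+\gamma^{m}=2\cdot1_{T}\\ \text{connected}}}\phi_{\gamma^{1}}\cdots\phi_{\gamma^{m}},
\end{equation}
where ``connected'' refers to the intersection graph of the supports. For such a tuple, $\omega(T)\le\prod_{l}\omega([\gamma^{l}])$ by (\ref{sub}).

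It remains to sum over the tuples. Put $\zeta_{\gamma}=\phi_{\gamma}\omega([\gamma])(r/e)^{|\gamma|}$, and give a tuple of length $m$ the weight $\zeta_{\gamma^{1}}\cdots\zeta_{\gamma^{m}}/m!$. Call a tuple a \emph{cluster at $i$ of depth at most $j$} if each member ends a chain of at most $j$ members in which the first support contains $i$ and consecutive supports meet. Let $\Sigma_{j}(i)$ be the total weight of these clusters. The empty tuple is included, so $\Sigma_{0}(i)=1$.

In a cluster at $i$ of depth at most $j+1$, call the members whose supports contain $i$ roots. Give every other member a parent that precedes it on a shortest chain. Assign each child of a root $\gamma$, with all its descendants, to a point of $[\gamma]$ in the support of that child. The members assigned to the root $\gamma$ and the point $l$ form a cluster at $l$ of depth at most $j$. Every cluster has at least one such decomposition, so the exponential formula for labelled structures gives
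\[
\Sigma_{j+1}(i)\le\exp\Big\{\sum_{\gamma:\,\gamma_{i}\ge1}\zeta_{\gamma}\prod_{l\in[\gamma]}\Sigma_{j}(l)\Big\}.
\]
By Lemma \ref{anchor} and induction, $\Sigma_{j}(i)\le e$ for all $i$ and $j$. When $i\in T$, each tuple in (\ref{conn}) is a nonempty cluster at $i$, has total degree $2|T|$, and determines $T$. Combining this with (\ref{cube}),
\[
\sum_{T\ni i}(r/e)^{2|T|}\,\omega(T)\max_{S}|\Delta_{T}F(S)|\le e-1<2 .\qedhere
\]
\end{proof}

\subsection{Analytic continuation}

Consider the polynomial
\[
P(t)=\sum_{S\subseteq[q]}t^{|S|}(1-t)^{q-|S|}F(S)=\sum_{k\ge1}t^{k}\sum_{|T|=k}\Delta_{T}F(\emptyset),
\]
for which $P(1)=F([q])$. Let $t_{0}\in[0,1]$, and let the random set $S$ contain each index independently with probability $t_{0}$. Taylor's formula for the multi-affine extension of $F$ gives, for complex $\xi$,
\[
P(t_{0}+\xi)=E[F(S)]+\sum_{T\ne\emptyset}\xi^{|T|}E[\Delta_{T}F(S\setminus T)].
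\]
Lemma \ref{key} with $k=1$ gives $|F(S)|\le2K|S|$. If $|\xi|\le1/(2K)$, the same lemma bounds the last sum by $2q$. Hence $|P|\le4Kq$ within distance $1/(2K)$ of $[0,1]$.

Put $\Lambda=-\log(1-\beta)\ge4K$. The generating function of $N_{1}$ is $\varphi(w)=-\Lambda^{-1}\log(1-\beta w)$. If $|w|\le1/\rho$, then $|\beta w|\le(1+\beta)/2$. So $1-\beta w$ has positive real part and modulus between $(1-\beta)/2$ and $2$, and
\[
-\frac{\log2}{\Lambda}\le\mathrm{Re}\,\varphi(w)\le1+\frac{\log2}{\Lambda},\qquad|\mathrm{Im}\,\varphi(w)|\le\frac{\pi}{2\Lambda}.
\]
Thus $\varphi(w)$ is within $2/\Lambda\le1/(2K)$ of $[0,1]$. By Cauchy's inequality, the $j$th Taylor coefficient of $P(\varphi(w))$ has modulus at most $4Kq\rho^{j}$.

All these coefficients add up to $P(\varphi(1))=F([q])$. The coefficients of $\varphi^{k}$ of degree at most $s$ add up to $\lambda_{s,k}$, so those of $P(\varphi(w))$ of degree at most $s$ add up to the correction in (\ref{ldrm}). The error is therefore at most $4Kq\sum_{j>s}\rho^{j}$, as claimed. \qed

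\section{Proof of Theorem \ref{cost}}

Below, $A_{1},A_{2},\ldots$ and $c$ are positive constants, and $s\ge1$.

\emph{Omitted sets.} An omitted set has $\omega(T)>(2K)^{s}$. Since $0\le\lambda_{s,k}\le1$, Lemma \ref{key} bounds the total contribution of these sets by $(2K)^{-s}\sum_{k\le s}2qK^{k}\le4q2^{-s}$.

\emph{Retained sets.} By (C2)(a),
\[
\sum_{k}(1+d_{ik})^{-D-1}\le(D+1)\int_{1}^{\infty}MR^{D}R^{-D-2}dR=M(D+1).
\]
Put $R_{s}=(2K)^{2s/\delta}$. A retained set of size $k$ has an ordering with $\prod_{l<k}(1+d_{i_{l}i_{l+1}})\le R_{s}$. The number of such sequences is at most
\[
R_{s}^{D+1}\sum_{i_{1},\ldots,i_{k}}\prod_{l<k}(1+d_{i_{l}i_{l+1}})^{-D-1}\le qR_{s}^{D+1}[M(D+1)]^{k-1}.
\]
So at most $qA_{1}^{s}$ sets are retained. By (\ref{sub}), their nonempty subsets are also retained, and no other sections are needed.

\emph{Quadrature in one dimension.} Let $\mathcal{E}$ be the standard normal expectation minus the GH rule with $n_{q}$ points. It vanishes on $x^{j}$ if $j$ is odd or $j<2n_{q}$. The remainder of a Gauss rule is a positive multiple of the derivative of order $2n_{q}$ at some point (Davis and Rabinowitz, 1984), and its weights are positive. Hence
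\begin{equation}\label{gh}
0\le\mathcal{E}(x^{2j})\le E[Z^{2j}]\qquad\text{for all }j .
\end{equation}
Put $\vartheta=1-\kappa/2$, and choose $\varrho>1$ with $\vartheta\varrho^{2}<1$. The Taylor coefficients of $g_{t}(x)=\exp(\vartheta x^{2}/2+\mathrm{i}tx)$ are dominated by those of $\exp(\vartheta x^{2}/2+|t|x)$. By (\ref{gh}),
\[
|\mathcal{E}(g_{t})|\le\varrho^{-2n_{q}}E\big[\exp(\vartheta\varrho^{2}Z^{2}/2+|t|\varrho Z)\big]\le A_{2}\varrho^{-2n_{q}}e^{A_{2}t^{2}}.
\]
Since $|g_{t}|=g_{0}$, we also have $|\mathcal{E}(g_{t})|\le2(1-\vartheta)^{-1/2}$.

Now let $g$ be holomorphic near the strip $|\mathrm{Im}\,z|\le a=1/(2B)$, with $|g(x+\mathrm{i}y)|\le e^{(1-\kappa)x^{2}/2}$ on the strip. The function $g(z)e^{-\vartheta z^{2}/2}$ has Gaussian decay there. Fourier inversion and a shift of contour give $g=\int\mu(t)g_{t}\,dt$, with $|\mu(t)|\le A_{3}e^{-a|t|}$. Use the first bound on $\mathcal{E}(g_{t})$ when $|t|$ is below a small multiple of $\sqrt{n_{q}}$, and the second otherwise. This yields $|\mathcal{E}(g)|\le A_{4}e^{-c\sqrt{n_{q}}}$.

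\emph{Product rules.} By (P2), $|\partial_{k}^{m+1}\nu|\le m!B^{m}$ for $m\ge1$. Thus $\nu$ extends holomorphically in any one coordinate to $|\mathrm{Im}\,z_{k}|<1/B$. The first order term of an imaginary displacement is purely imaginary. A displacement of size at most $a$ therefore increases $\mathrm{Re}\,\nu$ by at most one, and there
\[
|e^{\nu(z)}|\le\exp\{1+(1-\kappa)\|\mathrm{Re}\,z\|^{2}/2\}.
\]
Replace the normal expectation by the GH rule one coordinate at a time. By (\ref{gh}), both give $e^{(1-\kappa)x^{2}/2}$ a value at most $\kappa^{-1/2}$. The error in $I_{S}$ is thus at most $A_{5}^{s}e^{-c\sqrt{n_{q}}}$ for $|S|\le s$, while $I_{S}\ge e^{-2Ks}$. If $A$ is large enough and $n_{q}\ge As^{2}$, the error in $\log I_{S}$ is at most $(4A_{1})^{-s}$. There are at most $qA_{1}^{s}$ interactions, each with at most $2^{s}$ terms. Quadrature therefore contributes at most $q2^{-s}$. \qed

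\section{Proof of Proposition \ref{incons}}

The integrand factorizes and $C$ is diagonal. Put $\chi(\eta)=\log(1+e^{\eta})$. For a single factor with responses $y=(y_{1},y_{2})$,
\[
\nu(z)=-2\big[\chi(\widehat\eta+x)-\chi(\widehat\eta)-x\chi'(\widehat\eta)-\tfrac12x^{2}\chi''(\widehat\eta)\big],\qquad
x=\frac{\alpha z}{[1+2\alpha^{2}\chi''(\widehat\eta)]^{1/2}},
\]
where $\widehat\eta=\theta+\alpha^{2}[y_{1}+y_{2}-2\chi'(\widehat\eta)]$. Expand $e^{\nu}$ to degree five in $x$. The remainder and its derivative in $\widehat\eta$ are at most $Ax^{6}e^{Ax^{2}}$ in modulus, for an absolute constant $A$. The one-dimensional section is therefore
\[
I(y;\theta)=1-\tfrac14\chi^{(4)}(\theta)\alpha^{4}+O(\alpha^{6}),
\]
and this expansion can be differentiated once in $\theta$. By (\ref{gh}), it also holds for the GH value, uniformly in $n_{q}\ge3$.

We have $\chi^{(4)}=\chi''(1-6\chi'')<0$ on $[-1,1]$. For small $\alpha$, the exact and GH values of $I$ thus lie in $[1+c',2]$, with $c'>0$. It follows that $f/f_{0}\ge(1+c')^{q}$. On the other hand, (\ref{drm}) becomes
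\[
\frac{f_{\mathrm{DRM}}}{f_{0}}=\sum_{|T|\le s}\prod_{i\in T}(I_{\{i\}}-1),
\]
which lies between $1$ and $\sum_{k\le s}\binom qk=e^{o(q)}$. This proves the first claim.

The same bounds and the law of large numbers show that the DRM log-likelihood, divided by $nq$, converges in probability, uniformly in $\theta$, to
\[
\sum_{y\in\{0,1\}^{2}}f_{1}(y;\theta_{0})\big[\log f_{1}(y;\theta)-\log I(y;\theta)\big],
\]
where $f_{1}$ is the exact likelihood for one factor. The derivative of this limit at $\theta_{0}$ is $\frac14\chi^{(5)}(1/2)\alpha^{4}+O(\alpha^{6})$. It is not zero, because $\chi^{(5)}=\chi''(1-2\chi')(1-12\chi'')$ does not vanish at $1/2$. So $\theta_{0}$ does not maximize the limit, and the estimator stays outside a fixed neighbourhood of $\theta_{0}$ with probability tending to one. \qed

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition \ref{lower}]
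Let $k$ be the even number in $\{s+3,s+4\}$. Form $\lfloor q/k\rfloor$ blocks of $k$ consecutive latent variables. Arrange each block in a cycle in the order $1,3,5,\ldots,6,4,2$, so that neighbours are at distance at most two. The remaining variables have no items.

In the first model, each edge $\{i,i'\}$ carries two binary items with linear predictor $(b_{i}+b_{i'})/4$ and responses $0$ and $1$. In the second, one edge of each cycle has predictor $(b_{i}-b_{i'})/4$ instead. In both, let $a_{e}$ be the loading vector of edge $e$, and set $\Omega=I-\frac12\sum_{e}a_{e}a_{e}^{T}\succeq\frac78I$. Then (C2) holds with an absolute $M$. Moreover $\widehat b=0$, $C=I$ and
\[
\nu(z)=\sum_{e}\psi(a_{e}^{T}z),\qquad\psi(x)=x^{2}/4-2\log\cosh(x/2).
\]
The function $\psi$ is even, and $0<\psi(x)\le x^{2}/4$ for $x\ne0$.

If $|S|\le s$, each cycle has a coordinate fixed at zero. Changing the signs of the coordinates along one arc from that point to the modified edge turns one integrand into the other. The sections $I_{S}$ therefore agree.

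Let $\mathcal{K}$ be the operator on $L^{2}(N(0,1))$ with kernel $\exp\psi((x+x')/4)$. It is self-adjoint and Hilbert-Schmidt, and it commutes with the reflection $\mathcal{R}$ of the argument. Its restriction $\mathcal{K}_{o}$ to odd functions is not zero, since the kernel differs at $(x,x)$ and $(x,-x)$. The full integrals over one cycle are $I_{+}=\mathrm{tr}\,\mathcal{K}^{k}$ and $I_{-}=\mathrm{tr}(\mathcal{K}^{k}\mathcal{R})$. Because $k$ is even,
\[
\log\frac{I_{+}}{I_{-}}\ge\frac{I_{+}-I_{-}}{I_{+}}=\frac{2\,\mathrm{tr}\,\mathcal{K}_{o}^{k}}{\mathrm{tr}\,\mathcal{K}^{k}}\ge2\varrho^{k},\qquad
\varrho=\frac{\|\mathcal{K}_{o}\|}{\|\mathcal{K}\|_{\mathrm{HS}}}\in(0,1].
\]
There are at least $q/(2k)$ cycles, and $k\le5s$. The result follows with $\rho_{0}=(\varrho/2)^{5}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{spectral}]
In the first model, $\Psi=3I$, and each factor has three binary items with loading $1$, intercept $-\log2$ and responses $(1,0,0)$. Then $\widehat b=0$ and $C=I$. The posterior coordinates are independent, with density proportional to $e^{-U}$, where $U(z)=z^{2}/6-z+3\log(2+e^{z})$. The derivative of $U(z)-U(-z)$ is $4(\cosh z-1)/(5+4\cosh z)$, which is positive for $z\ne0$. The posterior mean is therefore $-\mu$ for some $\mu>0$.

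Put $a=\mu\sqrt q/2$. The second model has two further items, with intercept $-a$, loading vectors $\pm q^{-1/2}(1,\ldots,1)^{T}$ and responses $0$. With $x=q^{-1/2}\sum_{i}b_{i}$, they add $-\psi(x)$ to $L$, where now
\[
\psi(x)=\log(1+e^{x-a})+\log(1+e^{-x-a}).
\]
Let $\epsilon=\psi''(0)\le2e^{-a}$, and subtract $\epsilon/q$ from every entry of $\Omega$. The mode and its Hessian are unchanged, and the stated eigenvalue bounds hold for large $q$. The logarithms of the sections of the two models satisfy
\[
F_{2}(S)-F_{1}(S)=\log E\big[\exp\{\epsilon X^{2}/2+\psi(0)-\psi(X)\}\big],
\]
where $X$ is $q^{-1/2}$ times a sum of $|S|$ independent variables with density proportional to $e^{-U}$. Its mean is $-2a|S|/q$. Since $U''\ge1/3$, $X-E[X]$ is sub-Gaussian with variance parameter at most $3$.

Let $|S|\le q/4$, so that $|E[X]|\le a/2$. By Jensen's inequality and $\psi(x)\le2e^{-a}\cosh x$, the difference is at least $-O(e^{-a/2})$. Since $\psi(x)\ge\psi(0)$, it is at most $O[\epsilon(1+a^{2})]=O(e^{-a/2})$. For $S=[q]$, we have $E[X]=-2a$. The bound $\psi(x)\ge-x-a$ and the Cauchy-Schwarz inequality then give $F_{2}([q])-F_{1}([q])\le-a+O(1)$.

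A formula with $\sum_{S}|w_{S}|\le e^{a/2}$ thus returns values that differ by $O(1)$ in the two models. Its error is at least $a/2-O(1)$ in one of them, and we may take $c=\mu/5$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\item Barvinok, A. (2024). On the zeros of partition functions with multi-spin interactions. arXiv:2406.04179.
\item Barvinok, A. (2026). Computing Gaussian and exponential integrals in $\mathbb{R}^{n}$. arXiv:2606.23556.
\item Bianconcini, S., S. Cagnone, and D. Rizopoulos (2015). Approximate likelihood inference in generalized linear latent variable models based on integral dimension reduction. arXiv:1503.01249.
\item Bilodeau, B., A. Stringer, and Y. Tang (2024). Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference. \emph{Journal of the American Statistical Association 119}, 690--700.
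\item Brydges, D. C. and T. Kennedy (1987). Mayer expansions and the Hamilton-Jacobi equation. \emph{Journal of Statistical Physics 48}, 19--49.
\item Davis, P. J. and P. Rabinowitz (1984). \emph{Methods of Numerical Integration} (2nd ed.). Academic Press.
\item Dobrushin, R. L. and S. B. Shlosman (1987). Completely analytical interactions: constructive description. \emph{Journal of Statistical Physics 46}, 983--1014.
\item Gamarnik, D. and D. Smedira (2024). Integrating high-dimensional functions deterministically. arXiv:2402.08232.
\item Helffer, B. and J. Sj\"ostrand (1994). On the correlation for Kac-like models in the convex case. \emph{Journal of Statistical Physics 74}, 349--409.
\item Huber, P., E. Ronchetti, and M.-P. Victoria-Feser (2004). Estimation of generalized linear latent variable models. \emph{Journal of the Royal Statistical Society B 66}, 893--908.
\item Jaffard, S. (1990). Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications. \emph{Annales de l'Institut Henri Poincar\'e C 7}, 461--476.
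\item Jin, S. and B. Andersson (2020). A note on the accuracy of adaptive Gauss-Hermite quadrature. \emph{Biometrika 107}, 737--744.
\item Katsevich, A. and A. Katsevich (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\item Koteck\'y, R. and D. Preiss (1986). Cluster expansion for abstract polymer models. \emph{Communications in Mathematical Physics 103}, 491--498.
\item Krishtal, I., T. Strohmer, and T. Wertz (2015). Localization of matrix factorizations. \emph{Foundations of Computational Mathematics 15}, 931--951.
\item Lov\'asz, L. and S. Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. \emph{Proceedings of FOCS 2006}, 57--68.
\item Moustaki, I. and M. Knott (2000). Generalized latent trait models. \emph{Psychometrika 65}, 391--411.
\item Naddaf, A. and T. Spencer (1997). On homogenization and scaling limit of some gradient perturbations of a massless free field. \emph{Communications in Mathematical Physics 183}, 55--84.
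\item Ogden, H. E. (2015). A sequential reduction method for inference in generalized linear mixed models. \emph{Electronic Journal of Statistics 9}, 135--152.
\item Rabe-Hesketh, S., A. Skrondal, and A. Pickles (2005). Maximum likelihood estimation of limited and discrete dependent variable models with nested random effects. \emph{Journal of Econometrics 128}, 301--323.
\item Rabitz, H. and \"O. F. Ali\c{s} (1999). General foundations of high-dimensional model representations. \emph{Journal of Mathematical Chemistry 25}, 197--233.
\item Rigol, M., T. Bryant, and R. R. P. Singh (2006). Numerical linked-cluster approach to quantum lattice models. \emph{Physical Review Letters 97}, 187202.
\item Shun, Z. and P. McCullagh (1995). Laplace approximation of high dimensional integrals. \emph{Journal of the Royal Statistical Society B 57}, 749--760.
\item Sun, Q. (2007). Wiener's lemma for infinite matrices. \emph{Transactions of the American Mathematical Society 359}, 3099--3123.
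\item Xu, H. and S. Rahman (2004). A generalized dimension-reduction method for multidimensional integration in stochastic mechanics. \emph{International Journal for Numerical Methods in Engineering 61}, 1992--2019.
\end{list}

\end{document}
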